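# Explicit Eigenvalue Regularization Provably Learns Where Sharpness-Aware Minimization Memorizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigen-SAM adds an estimate of the top Hessian eigenvector to the perturbation of Sharpness-Aware Minimization (SAM). We prove that this change can decide whether learning happens at all. We first derive the long-time dynamics of both methods for smooth least-squares models with small label noise. The limit holds at every batch size and needs neither an alignment hypothesis nor an eigenvalue gap. For diagonal linear networks of any depth and arbitrary data, we show that Eigen-SAM brings the time-averaged top eigenvalue within an explicit factor of its global minimum over interpolators. We then give two separations for targets with $k$ relevant features. With polynomially many features, Eigen-SAM learns from $\tilde O(k)$ samples, while SAM does no better than the zero predictor up to $k^2/\log^7k$ samples. With an unrestricted number of features, $O(k)$ samples suffice for Eigen-SAM in every dimension, while SAM can fail with $\exp(k^{1/40})$. The lower bounds hold for every batch size, every initialization and every limiting ratio of radius to noise.

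## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient after a short ascent step. Luo et al. (2024) showed that its third-order term decreases the top Hessian eigenvalue if the ascent direction is almost exactly the top eigenvector. They measured poor alignment in practice and proposed Eigen-SAM, which supplies the missing direction by power iteration. It improved test accuracy in their experiments.

Their theory leaves open whether such an improvement can be proved. It assumes alignment $1-O(\rho)$, which the Eigen-SAM correction does not enforce. It covers $O(1/\eta)$ steps, during which the third-order term moves the parameters by only $O(\rho^2)$. Its generalization bound grows with the number of parameters. There is also reason for doubt, since several studies find that a small top eigenvalue does not bring good generalization (Kaur et al., 2022; Andriushchenko et al., 2023; Ding et al., 2024).

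We prove that Eigen-SAM can improve on SAM by an arbitrarily large factor in sample size. Our results are the following.

- **Dynamics (Theorem 4.1).** Both methods follow a smooth flow on the manifold of minimizers. When the third-order term dominates, each Hessian eigenvalue is penalized in proportion to the mean squared alignment of the perturbation with its eigenvector.
- **Global sharpness (Theorem 5.2).** In diagonal networks, Eigen-SAM approximately minimizes the mini-batch top eigenvalue over all interpolators.
- **A quadratic gap (Theorem 6.1).** On a problem of polynomial size, Eigen-SAM needs $\tilde O(k)$ samples and SAM needs $\tilde\Omega(k^2)$.
- **A dimension-free guarantee (Theorem 6.2).** On a second problem, Eigen-SAM needs $O(k)$ samples however many features there are. SAM, minimum weight norm and minimum Hessian trace can all fail with superpolynomially many.

The mechanism is simple. A predictor that combines many independent features has many moderate Hessian eigenvalues. A memorizing predictor can have a smaller trace and Frobenius norm but a large outlier. SAM gives the outlier too little weight and prefers to memorize. Eigen-SAM does not.

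## 2 Related work

**Dynamics of SAM.** Wen et al. (2022) proved that noiseless full-batch SAM descends the top eigenvalue under an eigengap assumption, and that batch size one descends the trace. Bartlett et al. (2023) obtained a related drift. Compagnoni et al. (2023) and Luo et al. (2024, 2025) derived SDE approximations over $O(1/\eta)$ steps. Duan et al. (2026) give one-step eigenvalue estimates for another eigenvector correction, and Deng and Pang (2026) bound the top eigenvalue through linear stability. We follow the slow-manifold approach developed for label noise by Blanc et al. (2020) and Li et al. (2022).

**Sharpness and sample complexity.** Recovery guarantees from flatness mostly use the trace (Li et al., 2022; Ding et al., 2024). Andriushchenko and Flammarion (2022) showed that unnormalized SAM strengthens the sparsity bias of diagonal networks. In the same networks, large-step gradient descent, which constrains the top eigenvalue, can harm sparse recovery (Even et al., 2023). We know of no earlier sample-complexity guarantee for Eigen-SAM. Our potential function is the usual mirror-descent potential for diagonal networks (see Woodworth et al., 2020), used as in a regret bound.

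## 3 Preliminaries

### 3.1 Notations

Let $r_1,\dots,r_n:\mathbb R^D\to\mathbb R$ be smooth residuals and let $f=\frac1{2n}\sum_i r_i^2$. A batch $\gamma$ is a uniformly random subset of size $b$. Let $J_\gamma$ have rows $\nabla r_i^\top$ for $i\in\gamma$, and put
$$H_\gamma=J_\gamma^\top J_\gamma/b,\qquad K_\gamma=J_\gamma J_\gamma^\top .$$
We omit $\gamma$ for the full sample. At an interpolator, $H_\gamma$ is the Hessian of the batch loss. Eigenvalues are listed in decreasing order, and $c,C$ denote positive constants that may change between lines.

**Assumption 3.1.** On an open set $U$, each of the matrices $J$ and $J_\gamma$ has constant positive rank. The set $\Gamma=\{x\in U:f(x)=0\}$ is nonempty.

Then $\Gamma$ is a manifold with tangent space $\ker J$. Write $P_x$ for the orthogonal projection onto that space. The assumption includes the usual case of linearly independent gradients and also permits repeated examples.

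### 3.2 SAM and Eigen-SAM

Step $\ell$ uses a fresh batch and fresh standard Gaussian label noise:
$$f_\ell(x)=\frac1{2b}\sum_{i\in\gamma_\ell}\big(r_i(x)+\sigma\xi_{\ell,i}\big)^2 .$$
The noise keeps stochastic gradients from vanishing at a minimizer. For vectors $g,w$ with directions $u=g/\|g\|$ and $\hat v=w/\|w\|$, define
$$\Psi(g,w)=u+\alpha\,\mathrm{sign}(u\cdot\hat v)\big(\hat v-(u\cdot\hat v)u\big),\qquad 0\le\alpha\le1 .$$
A zero vector may be assigned any direction. The update is
$$x_{\ell+1}=x_\ell-\eta\nabla f_\ell(x_\ell+\rho\epsilon_\ell),\qquad \epsilon_\ell=\Psi\big(\nabla f_\ell(x_\ell),w_\ell\big).\tag{1}$$
Every $p$ steps we set $w_\ell=(\nabla^2f_\ell(x_\ell))^q\zeta_\ell$, with $q\ge1$ and a fresh standard Gaussian $\zeta_\ell$. At other steps $w_\ell=w_{\ell-1}$.

This is Eigen-SAM, and $\alpha=0$ is SAM. For $\alpha>0$ we assume that $p=1$ or $b=n$, so the eigenvector is used on the batch from which it was computed.

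### 3.3 The small-step regime

Put $\delta=\rho+\sigma$. With the data and $b,p,q,\alpha$ fixed, we take any limit in which
$$\delta\to0,\qquad \frac{\rho^2}{\sigma}\to0,\qquad \eta\Big(\frac{\delta}{\min(\rho,\sigma)}\Big)^3\to0,\qquad \frac\sigma\delta\to\theta\in[0,1].\tag{2}$$
The scaling $\rho=\eta^{1/3}$ of Luo et al. (2024) is allowed whenever $\rho^2\ll\sigma\ll1$. The third-order term dominates at $\theta=0$, for example when $\rho=\sigma^{3/4}$. The second-order term dominates at $\theta=1$.

### 3.4 Choice of sharpness measure

We use
$$\Lambda_b(x)=\mathbb E_\gamma\lambda_1(H_\gamma(x)).$$
This is the regularizer that Luo et al. (2024) obtain under their alignment hypothesis. By convexity of $\lambda_1$, it is nonincreasing in $b$ and at least $\lambda_1(H)$.

## 4 A spectral flow describes both methods

### 4.1 Heuristic derivation

At $x\in\Gamma$, the perturbation is approximately
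$$\epsilon=\Psi(J_\gamma^\top\xi,\;H_\gamma^q\zeta),$$
with $\xi,\zeta$ independent standard Gaussians. The perturbed residual is about $\sigma\xi_i+\rho\nabla r_i\cdot\epsilon$. The tangential part of its gradient is about $\rho P_x\nabla^2r_i\,\epsilon$. This suggests a mean displacement $\eta\rho\delta\,V(x)$ per step, where
$$V(x)=-\frac1bP_x\,\mathbb E\sum_{i\in\gamma}\big(\theta\xi_i+(1-\theta)\nabla r_i\cdot\epsilon\big)\nabla^2r_i\,\epsilon .\tag{3}$$
To justify this, one must show that the discontinuous perturbation does not push the iterates off $\Gamma$ at the scale $\sigma$. A sign symmetry of power iteration gives this (Lemma A.1).

### 4.2 Formal limit theorem

Take a singular value decomposition $J_\gamma=\sum_i\sqrt{\kappa_i}\,a_iv_i^\top$ with $\kappa_i=b\lambda_i(H_\gamma)>0$. With expectations over $\xi,\zeta$, define
$$\omega_i=(1-\theta)\,\mathbb E(v_i\cdot\epsilon)^2+\frac{\theta}{\sqrt{\kappa_i}}\,\mathbb E\big[(a_i\cdot\xi)(v_i\cdot\epsilon)\big],\qquad W_\gamma=\sum_i\omega_ia_ia_i^\top .$$

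**Theorem 4.1 (Spectral flow).** Under Assumption 3.1, the field $V$ is smooth on $\Gamma$, every $\omega_i$ is nonnegative, and
$$V(x)=-\frac1{2b}P_x\,\mathbb E_\gamma\nabla_{x'}\mathrm{tr}\big(W_\gamma(x)K_\gamma(x')\big)\Big|_{x'=x}.\tag{4}$$
Suppose that gradient flow on $f$ from $x_0$ converges to $X_0\in\Gamma$, and that the solution of $\dot X=V(X)$ exists on $[0,\bar t]$. Then in the limit (2), for every $t_0>0$,
$$\sup_{t_0\le t\le\bar t}\big\|x_{\lfloor t/(\eta\rho\delta)\rfloor}-X_t\big\|\to0\quad\text{in probability.}$$

The proof is in Appendix A. Where the positive eigenvalues are simple, (4) reads
$$V=-\tfrac12P_x\,\mathbb E_\gamma\sum_i\omega_i\nabla\lambda_i(H_\gamma).$$
For $b=1$ and $\theta=0$ this is the trace flow of Wen et al. (2022).

### 4.3 Alignment and eigenvalue weights

**Corollary 4.2.** Let $\theta=0$. For SAM, the weights sum to one and
$$\frac{\lambda_i(H_\gamma)}{3\,\mathrm{tr}H_\gamma}\le\omega_i\le\frac{\lambda_1(H_\gamma)}{\mathrm{tr}H_\gamma}.$$
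For Eigen-SAM with $0<\alpha\le2/5$,
$$\omega_i\ge\frac{\alpha^2}{3}\,\frac{\lambda_i(H_\gamma)^{2q}}{\mathrm{tr}H_\gamma^{2q}},\qquad \sum_i\omega_i\le1+\alpha^2 .$$

Thus SAM's squared alignment with the top eigenvector is comparable to that eigenvalue's share of the trace. This share can be tiny even for a pronounced outlier. Eigen-SAM gives such an outlier weight of order $\alpha^2$ once it dominates $\mathrm{tr}H_\gamma^{2q}$.

## 5 Eigen-SAM approximately minimizes the top eigenvalue

Let $Z$ be any feature matrix with nonzero rows, and let $y$ lie in its range. A diagonal linear network of depth $L\ge2$ has residuals
$$r(x)=Am-y,\qquad A=[Z,\,-Z],\qquad m_j=(x_j/L)^L .$$
We call $m_j$ the mass of column $j$. The predictor is $\beta=m_+-m_-$, where $m_\pm$ are the two halves of $m$. We take $U=(0,\infty)^D$, and an initialization means any point of $U$. Assumption 3.1 holds, and gradient flow from every initialization converges to a point of $\Gamma$ (Appendix B).

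The weights in (4) depend on $x$, so the flow has no evident objective. It nevertheless satisfies a comparison inequality with every interpolator.

**Proposition 5.1 (Comparison).** For every interpolator $x'\in[0,\infty)^D$ there is a function $\Phi_{x'}:U\to[0,\infty)$ such that, for all $\alpha$ and $\theta$,
$$\frac{d}{dt}\Phi_{x'}(X_t)\le-\frac1{2b}\mathbb E_\gamma\mathrm{tr}\Big[W_\gamma(X_t)\big(K_\gamma(X_t)-K_\gamma(x')\big)\Big].\tag{5}$$
If $x'\in U$, the sublevel sets of $\Phi_{x'}$ are compact in $U$.

**Theorem 5.2 (Global sharpness bound).** Let $\theta=0$ and $0<\alpha\le2/5$. From every initialization, the Eigen-SAM flow exists for all time. For every interpolator $x'\in[0,\infty)^D$ and every $t>0$,
$$\frac1t\int_0^t\Lambda_b(X_{t'})\,dt'\le\frac{3\,b^{1/(2q+1)}}{\alpha^2}\Big[(1+\alpha^2)\Lambda_b(x')+\frac{2\Phi_{x'}(X_0)}t\Big].$$

The approximation factor does not depend on the data, the depth or the dimension. It is $O(\alpha^{-2})$ for $q\ge\log b$. For $q=5$ and $b=256$, the factor $b^{1/(2q+1)}$ is below $1.7$. Theorem 6.1 shows that SAM admits no constant-factor guarantee.

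## 6 Sample complexity

### 6.1 The learning problem

Take $L=2$. An input $z=(z_{\rm sig},z_{\rm dis})$ has $k$ signal features and $d$ distractors of amplitude $s$.

- With probability $1-\mu$ it is *ordinary*: $z_{\rm sig}$ and $z_{\rm dis}/s$ consist of independent uniform signs.
- With probability $\mu$ it is the fixed *default input* $(k^{-1/2}\mathbf 1,\ s\mathbf 1)$.

One may think of the default input as a recurring, nearly blank image. The label is $y=\beta^*\cdot z_{\rm sig}$, where $\beta^*$ is drawn once, uniformly from $[1,2]^k$. The relative test error $\mathcal E\ge0$ is defined by
$$\mathcal E(x)^2=\frac{\mathbb E_z(\beta\cdot z-y)^2}{(1-\mu)\|\beta^*\|^2}.$$
The zero predictor has $\mathcal E=1+O(\mu)$.

We write $\langle G\rangle\le a$ if the upper limit of $t^{-1}\int_0^tG(X_{t'})dt'$ as $t\to\infty$ is at most $a$. We write $\langle G\rangle\ge a$ for the corresponding bound on the lower limit. By Theorem 4.1, these describe averages over the iterates (1), taking the limit (2) first and then a long horizon.

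In both theorems:

- Eigen-SAM has $\theta=0$, any $k\le b\le n$, any $q\ge1$ and any $0<\alpha\le2/5$. We put $F=\alpha^{-2}k^{1/(2q+1)}$.
- SAM has any $1\le b\le n$ and any $\theta\in[0,1]$.
- Constants are absolute. With probability $1-o(1)$ over $\beta^*$ and the sample as $k\to\infty$, the flows exist for all time and the bounds hold simultaneously for all these choices and all initializations.

### 6.2 A quadratic gap

**Theorem 6.1.** Let $s=\mu=k^{-1/2}$, $d=k^3$ and $k\le n\le k^2/\log^7k$.

(a) Eigen-SAM satisfies
$$\langle\lambda_1(H)\rangle\le CF,\qquad \langle\mathcal E\rangle\le CF\sqrt{\frac{k\log k}{n}} .$$

(b) SAM satisfies
$$\langle\lambda_1(H)\rangle\ge c\sqrt{\frac{n}{k\log k}},\qquad \langle\mathcal E\rangle\ge1-\frac{C}{\sqrt{\log k}} .$$

For fixed $\alpha$ and $q\ge\log k$, Eigen-SAM learns once $n\gg k\log k$. With the defaults $\alpha=0.2$ and $q=5$ of Luo et al. (2024), it learns once $n\gg k^{13/11}\log k$.

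### 6.3 A dimension-free guarantee

**Theorem 6.2.** Let $s=1$ and $\mu=k^{-2/5}$.

(a) For every $d$ and every $n\ge Ck$, Eigen-SAM satisfies
$$\langle\mathcal E\rangle\le CFk^{-1/10}.$$

(b) If $k\le n\le\min\{\log_4d,\ \exp(k^{1/40})\}$, then SAM satisfies
$$\langle\mathcal E\rangle\ge1-Ck^{-1/40}.$$
The same lower bound holds for the error of every interpolator minimizing $\|x\|$ or $\mathrm{tr}H$.

The bound in (a) tends to zero for fixed $\alpha$ and every $q\ge5$. The required sample size is a constant multiple of the number of unknown coefficients. Because the lower bounds hold from every initialization, SAM loses the signal even when started arbitrarily near the correct predictor. Both theorems are proved in Appendix C.

## 7 Conclusion

When the third-order term dominates, SAM weights the top eigenvalue by its share of the trace. The eigenvector correction removes this dependence and, in diagonal networks, yields a global bound on the top eigenvalue. On the problems above, that bound prevents memorization at sample sizes where no batch size allows SAM to avoid it. Appendix D states the limits of these results.

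# Appendix

## A Proofs for the spectral flow (Section 4)

### A.1 Three Gaussian lemmas

In the first two lemmas, $H\succeq0$ is nonzero and $\bar g\in\operatorname{range}H$. The vectors $g\sim N(\bar g,\sigma^2H/b)$ and $w\sim N(0,H^{2q})$ are independent, and $\epsilon=\Psi(g,w)$. Coordinates refer to an eigenbasis of $H$. Note that $u\cdot\hat v\ne0$ almost surely and that $\|\epsilon\|^2\le1+\alpha^2$.

**Lemma A.1.**

(a) $\mathbb E[g_i\epsilon_i]\ge0$ for every $i$, and $\bar g\cdot\mathbb E\epsilon\ge0$.

(b) If $\bar g=0$, then $\mathbb E[\epsilon_i\epsilon_j]=\mathbb E[g_i\epsilon_j]=0$ for $i\ne j$.

(c) If $\alpha\le2/5$, then $\mathbb E\epsilon_i^2\ge\alpha^2\mathbb E\hat v_i^2$.

*Proof.* Put $\varsigma=\mathrm{sign}(u\cdot\hat v)$, so that
$$\epsilon_i=(1-\alpha|u\cdot\hat v|)u_i+\alpha\varsigma\hat v_i .$$
Flipping one coordinate of both $g$ and $w$ flips that coordinate of $\epsilon$ and no other. This proves (b). It also shows that $\psi_i(g):=\mathbb E_w\epsilon_i$ is odd in $g_i$.

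Average over the sign of $w_i$ and use $t\,[\mathrm{sign}(a+t)-\mathrm{sign}(a-t)]\ge0$. This gives $\mathbb E_w[\varsigma u_i\hat v_i]\ge0$. Since $\alpha\le1$, it follows that $g_i\psi_i(g)\ge0$.

If $\bar g_i>0$, the density of $g_i$ at any $t>0$ is at least its density at $-t$. The coordinates of $g$ are independent, so $\mathbb E\psi_i\ge0$. The case $\bar g_i<0$ is symmetric. This proves (a).

For (c), the cross term in $\epsilon_i^2$ is $2\alpha(\varsigma-\alpha\,u\cdot\hat v)u_i\hat v_i$. Averaging over the signs of $w$ bounds it below by $-2\alpha^2u_i^2\hat v_i^2$. Hence
$$\mathbb E\epsilon_i^2\ge\big((1-\alpha)^2-2\alpha^2\big)\mathbb Eu_i^2+\alpha^2\mathbb E\hat v_i^2 ,$$
and the first coefficient is positive. ∎

**Lemma A.2.** Suppose the positive eigenvalues of $H$ lie in a fixed compact subset of $(0,\infty)$. For any random vectors $g',w'$ on the same probability space,
$$\mathbb E\|\Psi(g',w')-\epsilon\|\le C\big(\|g'-g\|_{L^2}/\sigma+\|w'-w\|_{L^2}\big)^{1/2},$$
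with $C$ independent of $\bar g$ and $\sigma$.

*Proof.* Let $u',\hat v'$ be the new directions and put $h=\|u-u'\|+\|\hat v-\hat v'\|$. If the two signs in $\Psi$ agree, the difference is at most $Ch$. If they differ, then $|u\cdot\hat v|\le h$. In both cases the difference is at most
$$C\min\Big\{1,\frac h{|u\cdot\hat v|}\Big\}\le C\Big(\frac{\|g-g'\|\,\|w\|}{\|g\|\,|u\cdot w|}\Big)^{1/2}+C\Big(\frac{\|w-w'\|}{|u\cdot w|}\Big)^{1/2}.$$
Given $g$, the variable $u\cdot w$ is Gaussian with variance at least $c$, because $u\in\operatorname{range}H$. So $\mathbb E[|u\cdot w|^{-3/4}\mid g]\le C$. Also $\mathbb E\|g\|^{-3/4}\le C\sigma^{-3/4}$. Apply Hölder's inequality with exponents $3$ and $3/2$. ∎

**Lemma A.3.** Let $\kappa_1\ge\kappa_2\ge\dots>0$ be a finite list. Put $\tau=\sum_i\kappa_i$ and $S=\sum_i\kappa_i\xi_i^2$, with independent standard Gaussians $\xi_i$. Then
$$\frac{\kappa_i}{3\tau}\le\mathbb E\frac{\kappa_i\xi_i^2}{S}\le\frac{\kappa_1}\tau,\qquad \mathbb E\sqrt S\ge\sqrt{2\tau/\pi}.$$
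If the list has at least two entries, then $\mathbb E[\xi_i^2/\sqrt S]\le C\tau^{-1/2}\log(e\tau/\kappa_2)$ with an absolute constant $C$.

*Proof.* Cauchy–Schwarz gives $\mathbb E[\xi_i^2/S]\ge1/\mathbb E[\xi_i^2S]=1/(\tau+2\kappa_i)$.

Concavity of the logarithm gives $\prod_j(1+2t\kappa_j)\ge(1+2t\kappa_1)^{\tau/\kappa_1}$. Writing $1/S=\int_0^\infty e^{-tS}dt$, we obtain
$$\mathbb E\frac{\kappa_i\xi_i^2}{S}=\int_0^\infty\frac{\kappa_i}{1+2t\kappa_i}\prod_j(1+2t\kappa_j)^{-1/2}dt\le\int_0^\infty\kappa_1(1+2t\kappa_1)^{-1-\tau/(2\kappa_1)}dt=\frac{\kappa_1}\tau .$$
The bound on $\mathbb E\sqrt S$ follows from $\sqrt{S/\tau}\ge\sum_i(\kappa_i/\tau)|\xi_i|$.

Finally, $S^{-1/2}$ decreases in $\xi_i^2$, so $\mathbb E[\xi_i^2S^{-1/2}]\le\mathbb ES^{-1/2}$. If $\kappa_1\le\tau/3$, the same integral representation gives $\mathbb ES^{-1}\le1/(\tau-2\kappa_1)\le3/\tau$. Otherwise keep only the first two terms of $S$. Polar coordinates give $\mathbb ES^{-1/2}\le C\kappa_1^{-1/2}\log(e\kappa_1/\kappa_2)$. ∎

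**Proof of Corollary 4.2.** For SAM, apply Lemma A.3 to the $\kappa_i$. For Eigen-SAM, combine Lemma A.1(c) with Lemma A.3 applied to the $\kappa_i^{2q}$. In both cases $\sum_i\omega_i=\mathbb E\|\epsilon\|^2$. ∎

### A.2 Proof of Theorem 4.1

Constants in this proof may depend on the fixed model, on $b,p,q$ and on the limiting trajectory.

**Step 1: the vector field.** Lemma A.1(a) gives $\omega_i\ge0$. The component of $\xi$ in $\ker K_\gamma$ is independent of $\epsilon$. Lemma A.1(b) therefore gives
$$\mathbb E_{\xi,\zeta}\big[(\theta\xi+(1-\theta)J_\gamma\epsilon)\,\epsilon^\top\big]=W_\gamma J_\gamma .$$
So for fixed $\gamma$, the expected sum in (3) equals $\sum_{i,j}(W_\gamma)_{ij}\nabla^2r_i\nabla r_j$. This is (4).

By constant rank, the row space of $J_\gamma(x)$ locally has a smooth orthonormal frame. In this frame, $J_\gamma^\top\xi$ and $H_\gamma^q\zeta$ are nondegenerate Gaussians whose covariances are smooth in $x$. The conditional mean of $\xi$ given $J_\gamma^\top\xi$ is linear with smooth coefficients. Integrals of a fixed function of linear growth against such Gaussian densities are smooth in $x$. Hence $V$ is smooth.

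**Step 2: localization.** Let $\Pi$ be the nearest-point projection onto $\Gamma$. Fix a thin tube around a compact neighborhood in $\Gamma$ of the trajectory. For now, start the iteration in this tube near $X_0$.

Group the steps into blocks of length $p$. Each block uses one fresh batch, because $p=1$ or $b=n$. There are $N=O(1/(\eta\rho\delta))$ blocks. Stop at the first block that starts outside the tube. Using a cutoff outside a larger neighborhood, we may assume that $r$, $\Pi$ and a nonnegative extension of $\|x-\Pi(x)\|^2$ have bounded derivatives on $\mathbb R^D$. Step 5 shows that the cutoff is reached with vanishing probability.

Condition on the starting point $x$ of a block, and write
$$\bar x=\Pi(x),\qquad e=x-\bar x,\qquad \nu=\|e\|+\delta .$$
Derivatives without an argument are evaluated at $\bar x$. For a step $\ell$ of the block, put $\Delta=x_\ell-x$, $\tilde x=x_\ell+\rho\epsilon_\ell$ and $G=\nabla f_\ell(\tilde x)$. Induction over the block gives $G=O(\nu)$ and $\Delta=O(\eta\nu)$ in every fixed moment. Define
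$$a^2=\eta\delta^2+\rho^2\sigma+\rho^2\delta^2+\rho^2\eta\delta/\sigma .$$
By (2), $a^2=o(\sigma^2)$ and $a^2=o(\rho\delta)$.

**Step 3: normal motion.** The noise $\xi_\ell$ is independent of $(\gamma,x_\ell)$, so Taylor expansion gives
$$\mathbb EG=He+\rho\,\mathbb E[H_\gamma\epsilon_\ell]+O(\|e\|^2+\eta\nu+\rho\delta).$$
Compare $\epsilon_\ell$ with
$$\epsilon^\circ=\Psi\big(H_\gamma e+\sigma J_\gamma^\top\xi_\ell/b,\ H_\gamma^q\zeta\big).$$
In $L^2$, the first arguments differ by $O(\|e\|^2+\sigma\|e\|+\eta\nu)$ and the second by $O(\|e\|+\sigma)$. Lemma A.2 gives
$$\rho\,\mathbb E\|\epsilon_\ell-\epsilon^\circ\|\le C\rho\Big(\frac{\|e\|}{\sqrt\sigma}+\sqrt\sigma+\sqrt{\frac{\eta\delta}\sigma}\Big(1+\frac{\|e\|}\delta\Big)\Big)\le o(1)\|e\|+Ca .$$
Lemma A.1(a), with $\bar g=H_\gamma e$, gives $\mathbb E[e\cdot H_\gamma\epsilon^\circ]\ge0$. Since $e$ is normal to $\Gamma$, we also have $e\cdot He\ge c\|e\|^2$. For a thin enough tube it follows that $e\cdot\mathbb EG\ge c\|e\|^2-Ca^2$.

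Let $d_j$ be the value of $\|e\|^2$ at the start of block $j$. Before stopping,
$$\mathbb E[d_{j+1}\mid\text{past}]\le(1-c\eta)d_j+C\eta a^2 .$$
Iterating gives
$$\mathbb E[d_j;\ \text{not stopped}]\le(1-c\eta)^jd_0+Ca^2.\tag{6}$$
The stopped process $d_j+C\eta a^2(N-j)$ is a nonnegative supermartingale, and $N\eta a^2\to0$. Thus, up to stopping, for each $\lambda>0$,
$$\mathbb P\big(\max_jd_j\ge\lambda\big)\le(d_0+o(1))/\lambda.\tag{7}$$

**Step 4: tangential motion.** Put $h=\|e\|+\|\Delta\|$. Then
$$r_i(\tilde x)=\rho\nabla r_i\cdot\epsilon_\ell+O(h+\rho^2),$$
$$\partial\Pi(x)\nabla r_i(\tilde x)=\partial\Pi(x)\nabla r_i(x_\ell)+\rho P_{\bar x}\nabla^2r_i\,\epsilon_\ell+O(\rho h+\rho^2).$$
The term $\partial\Pi(x)\nabla r_i(x_\ell)$ is $O(h)$, because $P_{\bar x}\nabla r_i=0$. Its product with $\xi_{\ell,i}$ has mean zero. Therefore
$$\mathbb E[\partial\Pi(x)G]=\frac\rho bP_{\bar x}\mathbb E\sum_{i\in\gamma}(\sigma\xi_{\ell,i}+\rho\nabla r_i\cdot\epsilon_\ell)\nabla^2r_i\,\epsilon_\ell+O(\|e\|^2+\rho\|e\|)+o(\rho\delta).$$
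Replace $\epsilon_\ell$ here by $\Psi(J_\gamma^\top\xi_\ell,H_\gamma^q\zeta)$. By Lemma A.2 and Cauchy–Schwarz, the error is at most $\rho\delta\,(C\min\{1,\|e\|/\sigma\}^{1/4}+o(1))$. The second-order Taylor remainder of $\Pi$ over a block is $O(\eta^2\nu^2)$.

Hence the conditional mean increment of $\Pi$ over a block is $p\eta\rho\delta\,V(\bar x)$, with error at most
$$C\eta\|e\|^2+\eta\rho\delta\big(C\min\{1,\|e\|/\sigma\}^{1/4}+o(1)\big).\tag{8}$$
The term $\eta\rho\|e\|$ has been absorbed. For $\|e\|\le\sigma$ we used $\rho\|e\|\le\rho\delta\|e\|/\sigma$, and otherwise $\rho\|e\|\le\|e\|^2+\rho\delta$.

**Step 5: conclusion.** The right side of (6) is $o(\sigma^2)$ after the first $O(\eta^{-1}\log(1/a))=o(N)$ blocks. So the errors (8) have total expectation $O(d_0)+o(1)$.

The expected squared step lengths sum to $O(\eta+\eta\delta/\rho)=o(1)$. Consequently the martingale part of $\Pi(x_\ell)$ vanishes uniformly in probability, and so does the largest step. Gronwall's inequality and (7) now give the following. For any tolerance, if the starting point is close enough to $X_0$, then with limiting probability as close to one as desired, the iteration is never stopped and stays within that tolerance of $X$.

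For a general $x_0$, fix $t_1$. On compact sets, a block has mean displacement $-p\eta(\nabla f+o(1))$ and variance $O(\eta^2)$. By the same martingale and Gronwall argument, the iterate after $\lfloor t_1/(p\eta)\rfloor$ blocks converges in probability to gradient flow at time $t_1$. For large $t_1$ this is as close to $X_0$ as required. This phase uses slow time $t_1\rho\delta\to0$, which completes the proof. ∎

## B Proofs for Section 5

**Proof of Proposition 5.1.** Let $\varphi(t)=(t/L)^L$ and $m_j'=\varphi(x_j')$. Define
$$\Phi_{x'}(x)=\sum_j\int_{x_j'}^{x_j}\frac{\varphi(t)-m_j'}{\varphi'(t)}\,dt\ \ge0 .$$
If $x_j'>0$, the $j$th term diverges both as $x_j\to0$ and as $x_j\to\infty$. This gives the compactness claim.

We have $K_\gamma=A_\gamma\operatorname{diag}(\varphi'(x_j)^2)A_\gamma^\top$. Let $A_{\gamma,j}$ be column $j$ of $A_\gamma$, and put $c_j=\mathbb E_\gamma[A_{\gamma,j}^\top W_\gamma A_{\gamma,j}]/b\ge0$. By (4), for some multiplier $\lambda\in\mathbb R^n$,
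$$\dot x_j=\varphi'(x_j)\big[-c_j\varphi''(x_j)+(A^\top\lambda)_j\big].$$
Since $A(m-m')=0$,
$$\dot\Phi_{x'}=-\sum_jc_j\varphi''(x_j)(m_j-m_j').$$
As a function of $m_j$, the quantity $\varphi'(x_j)^2=m_j^{2-2/L}$ is convex with derivative $2\varphi''(x_j)$. So
$$2\varphi''(x_j)(m_j-m_j')\ge\varphi'(x_j)^2-\varphi'(x_j')^2,$$
and (5) follows. ∎

Along gradient flow on $f$, the same computation gives $\dot\Phi_{x'}=-2f$. Taking $x'\in\Gamma$ keeps that flow in a compact subset of $U$. There $\|\nabla f\|^2\ge cf$, since $r\in\operatorname{range}A$. Hence gradient flow converges to a point of $\Gamma$.

**Proof of Theorem 5.2.** Put $R_\gamma=\mathrm{tr}H_\gamma^{2q+1}/\mathrm{tr}H_\gamma^{2q}$ and $R=\mathbb E_\gamma R_\gamma$. Corollary 4.2 gives
$$\tfrac1b\mathrm{tr}(W_\gamma K_\gamma)\ge\tfrac{\alpha^2}3R_\gamma,\qquad \tfrac1b\mathrm{tr}\big(W_\gamma K_\gamma(x')\big)\le(1+\alpha^2)\lambda_1(H_\gamma(x')).$$
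By (5) with $x'=X_0$, the potential grows at most linearly. The flow therefore exists for all time. For general $x'$, integrating (5) yields
$$\frac1t\int_0^tR(X_{t'})\,dt'\le\frac3{\alpha^2}\Big[(1+\alpha^2)\Lambda_b(x')+\frac{2\Phi_{x'}(X_0)}t\Big].\tag{9}$$
By Cauchy–Schwarz, the ratios $\mathrm{tr}H_\gamma^{j+1}/\mathrm{tr}H_\gamma^j$ are nondecreasing in $j$. Multiplying those with $1\le j\le2q$, and using $\operatorname{rank}H_\gamma\le b$, gives
$$\lambda_1(H_\gamma)^{2q+1}\le R_\gamma^{2q}\,\mathrm{tr}H_\gamma,\qquad R_\gamma\ge\frac{\|H_\gamma\|_F^2}{\mathrm{tr}H_\gamma}\ge\frac{\mathrm{tr}H_\gamma}b.\tag{10}$$
Thus $\lambda_1(H_\gamma)\le b^{1/(2q+1)}R_\gamma$, and (9) proves the theorem. ∎

## C Proofs for Section 6

We use the matrix deviation inequality of Liaw et al. (2017). Let $G$ have $n'$ rows of independent uniform signs, and let $\mathcal B$ be a symmetric subset of the Euclidean unit ball. With probability at least $1-2e^{-t^2}$,
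$$\sup_{h\in\mathcal B}\big|\|Gh\|-\sqrt{n'}\|h\|\big|\le C\Big(\mathbb E\sup_{h\in\mathcal B}\zeta\cdot h+t\Big),\tag{11}$$
where $\zeta$ is standard Gaussian.

### C.1 Properties of the sample

Let $T_{\rm sig}$ be the total mass on signal columns. Let $T_{\rm dis}$ be $s^2$ times the total mass on distractor columns, and put $T=T_{\rm sig}+T_{\rm dis}$. Since $K=A\operatorname{diag}(m)A^\top$, an ordinary input has $K_{ii}=T$. The default input has diagonal entry
$$K_{00}=T_{\rm sig}/k+T_{\rm dis}\le T .$$
Its label is at least $\sqrt k$. On $\Gamma$ that label is at most $T_{\rm sig}/\sqrt k+T_{\rm dis}/s\le\sqrt kK_{00}$. Hence $K_{00}\ge1$.

Let $x^*$ have mass $\beta_j^*$ on the positive signal columns and no other mass. Let $y^\circ$ be the vector of ordinary labels.

**Lemma C.1.** In both settings, for $n\ge k$, the following hold with probability $1-o(1)$.

(i) The fraction of default inputs lies in $[\mu/2,2\mu]$. Also $cnk\le\|y^\circ\|^2\le\|y\|^2\le Cnk$ and $\|y\|_\infty\le C\sqrt{k\log n}$.

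(ii) $\Lambda_b(x^*)\le C$ for all $b\ge k$.

(iii) If $n\le\exp(k^{1/40})$, then $\lambda_2(K_\gamma(x))\ge cn^{-6}$ for every $x\in\Gamma$ and every batch of size at least two that contains an ordinary input.

*Proof.* Part (i) follows from Chebyshev's and Hoeffding's inequalities.

For (ii), it suffices to take $b=k$. The signal part of the default input has norm one. So (11) gives $\lambda_1(H_\gamma(x^*))\le C$ with probability $1-2e^{-k}$ for each fixed batch. This eigenvalue never exceeds $2k$. Average over batches and apply Markov's inequality.

For (iii), take two examples, at least one of them ordinary. Restricted to these two rows, the columns of $A$ lie on at most four lines. The lines are spanned by $(\pm1,1)$ and, if the second input is the default, by $(\pm1,k^{-1/2})$. Their pairwise angles are at least $ck^{-1/2}$, and the column norms lie in $[k^{-1/2},\sqrt2]$.

The signed distance of the label pair from any one of these lines is linear in $\beta^*$. Except with probability $O(2^{-k})$, one of its coefficients has size at least $ck^{-1/2}$. The distance is therefore below $n^{-4}$ with probability $O(\sqrt k\,n^{-4}+2^{-k})$. A union bound excludes this for all pairs and lines.

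Interpolation then forces at least two lines to carry mass $cn^{-4}$ or more each. The corresponding $2\times2$ submatrix of $K$ has least eigenvalue at least $cn^{-4}k^{-2}\ge cn^{-6}$. Interlacing finishes the proof. ∎

From now on assume these events. The default block of $K$ is constant. The signal part of $K$ has rank at most $k$ and trace at least $nT_{\rm sig}/2$. Since $\mu\ge k^{-1/2}$, we obtain
$$\lambda_1(H)\ge\max\Big\{\frac{\mu T_{\rm dis}}2,\frac{T_{\rm sig}}{2k}\Big\},\qquad \|H\|_F\ge\frac{cT}{\sqrt k}.\tag{12}$$
An interpolator is exact on the default input. So with $h=(\beta_{\rm sig}-\beta^*,\ s\beta_{\rm dis})$,
$$\mathcal E=\frac{\|h\|}{\|\beta^*\|}\ge\max\Big\{0,\ 1-\frac{\beta_{\rm sig}\cdot\beta^*}{\|\beta^*\|^2}\Big\}\ge1-\sqrt{\frac{2T}k}.\tag{13}$$

### C.2 Upper bounds for Eigen-SAM

By (9) and Lemma C.1(ii), $\langle R\rangle\le C\alpha^{-2}$. Since $\mathrm{tr}H_\gamma\le T$, Jensen's inequality, (10) and (12) give
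$$R\ge\|H\|_F^2/T\ge cT/k .$$
The first inequality in (10) and Jensen's inequality then give
$$\lambda_1(H)\le\Lambda_b\le R^{2q/(2q+1)}T^{1/(2q+1)}\le Ck^{1/(2q+1)}R .$$
Thus $\langle\lambda_1(H)\rangle\le CF$ in both settings.

**Theorem 6.1(a).** The vector $h$ lies in the kernel of the sign matrix formed by the ordinary inputs. Apply (11) to the $\ell_1$ ball, and then use (12):
$$\|h\|\le C\sqrt{\frac{\log k}n}\,\|h\|_1\le C\sqrt{\frac{\log k}n}\big(2k+T_{\rm sig}+\sqrt k\,T_{\rm dis}\big)\le Ck\sqrt{\frac{\log k}n}\,\big(1+\lambda_1(H)\big).$$
Divide by $\|\beta^*\|\ge\sqrt k$ and average over time.

**Theorem 6.2(a).** Here $\|\beta_{\rm dis}\|\le\|\beta_{\rm dis}\|_1\le T_{\rm dis}$, so the distractors contribute at most $T_{\rm dis}$ in absolute value to each prediction. For $n\ge Ck$, (11) shows that the signal matrix of the ordinary inputs has least singular value at least $c\sqrt n$. Interpolation therefore gives $\|\beta_{\rm sig}-\beta^*\|\le CT_{\rm dis}$. By (12),
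$$\mathcal E\le CT_{\rm dis}/\sqrt k\le Ck^{-1/10}\lambda_1(H).$$
Average over time. None of the events used here involves the distractor columns. ∎

### C.3 A memorizing interpolator

Define $T'$ and $T_{\min}$ as follows, with suitable absolute constants.

| Setting | $T'$ | $T_{\min}$ |
|---|---|---|
| Theorem 6.1 | $C\sqrt n$ | $c\sqrt{n/\log k}$ |
| Theorem 6.2(b) | $k^{7/10}$ | $c\sqrt k$ |

**Lemma C.2.** With probability $1-o(1)$, every interpolator has $T\ge T_{\min}$. Moreover, there is an interpolator $x'$ using only distractors such that
$$T(x')=T',\qquad K(x')\preceq CT'(I+B),$$
where $B\succeq0$, $B_{ii}\le2$ and $\mathrm{tr}B\le C\mu n$.

*Proof.* Let $\mathbf 1_0$ be the indicator vector of the default examples.

*Setting of Theorem 6.1.* By Hoeffding's inequality, on the ordinary examples every signal column has inner product at most $Cn\sqrt{\log k}$ with $y^\circ$ in absolute value. For distractor columns the bound is $Cs\sqrt{nk\log k}$. Pairing the interpolation equations with $y^\circ$ gives
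$$\frac{T_{\rm sig}}k+\frac{T_{\rm dis}}{\sqrt n}\ge\frac c{\sqrt{\log k}}.\tag{14}$$
Since $\sqrt n\le k$, this implies $T\ge T_{\min}$.

Let $G$ be the distractor matrix divided by $s$, keeping only one copy of the default row. Its columns are independent, and $\|G\|^2\le Cd$ by (11). For a unit vector $w$, Khintchine's inequality gives $\mathbb E\|G^\top w\|_1\ge d/\sqrt2$. Symmetrization and contraction bound the expected uniform deviation from this mean by $4\sqrt{dn}=o(d)$. So with probability $1-o(1)$,
$$\|G^\top w\|_1\ge\tfrac d2\|w\|\quad\text{for all }w.$$
By duality, the distractors interpolate the labels with coefficients $|\beta_j'|\le\bar m$, where $\bar m=C\sqrt{nk}/(sd)$.

Give the two copies of distractor $j$ the masses $(\bar m\pm\beta_j')/2$. Then $T(x')=s^2d\bar m=C\sqrt n$. The matrix $K(x')$ is $(T'/d)GG^\top$ with its default row and column repeated. We can therefore take $B=\mathbf 1_0\mathbf 1_0^\top$.

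*Setting of Theorem 6.2(b).* All features are bounded by one, so $T\ge\|y\|_\infty\ge c\sqrt k$.

Since $d\ge4^n$, with probability at least $1-2^n\exp(-2^n)$ every sign pattern on the ordinary examples occurs as a distractor column. The negated columns are also in $A$. Hence every sign pattern on the ordinary examples and the default input occurs as a column of $A$.

Let $\chi$ be a random such pattern whose entries are independent with means $y_i/T'$. This is possible because $\|y\|_\infty\le T'$. Give one column representing each pattern the mass $T'$ times that pattern's probability. This interpolates the labels, and
$$K(x')=T'\,\mathbb E\chi\chi^\top\preceq T'\big(I+\mathbf 1_0\mathbf 1_0^\top+yy^\top/T'^2\big).$$
Take $B=\mathbf 1_0\mathbf 1_0^\top+yy^\top/T'^2$. Its trace is at most $C\mu n$ because $k=\mu T'^2$. ∎

### C.4 Lower bounds for SAM

Set
$$T_0=T'^2\log^2n/T_{\min}.$$
In Theorem 6.1, $T_0\le C\sqrt n\log^{5/2}k\le Ck/\log k$. In Theorem 6.2(b), $ck^{9/10}\le T_0\le Ck^{19/20}$. In both cases $T'\le CT_0$. We will prove
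$$\langle\sqrt T\rangle\le C\sqrt{T_0}.\tag{15}$$

For SAM, $W_\gamma=(1-\theta)M+\theta N$. In the notation of Lemma A.3, $M$ and $N$ have eigenvalues $\mathbb E[\kappa_i\xi_i^2/S]$ and $\mathbb E[\xi_i^2/\sqrt S]$ on the vectors $a_i$. Write $K'_\gamma=K_\gamma(x')$ and
$$Q_M=\mathbb E_\gamma\mathrm{tr}\,M(K_\gamma-K_\gamma'),\qquad Q_N=\mathbb E_\gamma\mathrm{tr}\,N(K_\gamma-K'_\gamma).$$

Call a batch *typical* if at least half of its inputs are ordinary. By Chebyshev's inequality, a batch is atypical with probability at most $32\mu/b$. Every batch has $b\le\mathrm{tr}K_\gamma\le bT$ and $\mathrm{tr}K'_\gamma=bT'$. A typical batch also has $\mathrm{tr}K_\gamma\ge bT/2$.

**The third-order term.** By Lemma A.3,
$$\mathrm{tr}M=1,\qquad \|M\|\le\frac{\kappa_1}{\mathrm{tr}K_\gamma},\qquad \mathrm{tr}(MK_\gamma)\ge\frac{\|K_\gamma\|_F^2}{3\,\mathrm{tr}K_\gamma}.$$
Let $B_\gamma$ be the principal submatrix of $B$ on $\gamma$. On a typical batch,
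$$\mathrm{tr}(MK'_\gamma)\le CT'\Big(1+\frac{\kappa_1\mathrm{tr}B_\gamma}{\mathrm{tr}K_\gamma}\Big)\le CT'+\frac{\kappa_1^2}{6\,\mathrm{tr}K_\gamma}+\frac{CT'^2(\mathrm{tr}B_\gamma)^2}{bT}.$$
On an atypical batch we use $\mathrm{tr}(MK'_\gamma)\le bT'$.

Sampling without replacement gives $\mathbb E(\mathrm{tr}B_\gamma)^2\le C(\mu b+\mu^2b^2)$. The diagonal entries and Jensen's inequality give
$$\mathbb E\|K_\gamma\|_F^2\ge\max\{bT^2/2,\ b^2\|H\|_F^2\}.$$
Together with (12), these bounds yield
$$Q_M\ge c\Big(1+\frac bk\Big)T-CT_0+\frac bT\big(c\lambda_1(H)^2-C\mu^2T'^2\big).\tag{16}$$

In Theorem 6.1 we have $\mu^2=1/k$, so the last term of (16) is at least $-C(b/k)T_0$.

In Theorem 6.2(b), the total mass is $T$. Cauchy–Schwarz gives
$$\|y\|^4=\Big(\sum_jm_jA_j\cdot y\Big)^2\le T\,y^\top Ky,$$
so $\lambda_1(H)\ge ck/T=c\mu T'^2/T$. With $t=T'/T$, the last term of (16) is at least
$$b\mu^2T'(ct^3-Ct)\ge-Cb\mu^2T'=-C(b/k)k^{9/10}\ge-C(b/k)T_0 .$$
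In both settings, using $T\ge\sqrt{TT_0}-T_0$, we conclude that
$$Q_M\ge c\,(1+b/k)\sqrt{T_0}\,\big(\sqrt T-C\sqrt{T_0}\big).\tag{17}$$

**The second-order term.** Lemmas A.3 and C.1(iii) give
$$\|N\|\le C\log(nT)/\sqrt{\mathrm{tr}K_\gamma}.\tag{18}$$
The batches not covered by Lemma C.1(iii) have rank one, and for them $\|N\|\le(\mathrm{tr}K_\gamma)^{-1/2}$ directly. Also $\mathrm{tr}(NK_\gamma)=\mathbb E\sqrt S\ge c\sqrt{\mathrm{tr}K_\gamma}$. Splitting into typical and atypical batches gives
$$Q_N\ge\sqrt b\,\Big(c\sqrt T-CT'\,(T^{-1/2}+\mu)\log(nT)\Big).$$
In both settings $T^{-1/2}+\mu\le CT_{\min}^{-1/2}$. To absorb $\log T$, use $\log\sqrt T\le\sqrt T/t+\log t$, with $t$ a large constant times $T'/\sqrt{T_{\min}}$. Since $\log t\le C\log n$,
$$Q_N\ge c\sqrt b\,\big(\sqrt T-C\sqrt{T_0}\big).\tag{19}$$

**Completing the proofs.** The matrices $W_\gamma$ are bounded on $\Gamma$. Indeed, a batch containing an ordinary input has $\mathrm{tr}K_\gamma\ge T\ge1$ in (18), and every other batch has $\|N\|\le1$. So (5), with comparator $X_0$, gives existence for all time.

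Now integrate (5) with the comparator of Lemma C.2. This gives $\langle(1-\theta)Q_M+\theta Q_N\rangle\le0$. The prefactors in (17) and (19) are positive and constant in time, so (15) follows. By (13),
$$\langle\mathcal E\rangle\ge1-C\sqrt{T_0/k},$$
which is the claimed error bound in both theorems.

In Theorem 6.1, (15) and Markov's inequality show that for any fixed $c'>0$, the long-run fraction of time with $T>c'k/\sqrt{\log k}$ is $o(1)$. Take $c'$ small. At all other times, (14) gives $T_{\rm dis}\ge c\sqrt{n/\log k}$. The eigenvalue bound then follows from (12).

In Theorem 6.2(b), $\|x\|^2=4T$ and $T/2\le\mathrm{tr}H\le T$. An interpolator minimizing either quantity has $T\le2T'$. By (13), its error is at least $1-2k^{-3/20}$. ∎

## D Limitations

The results concern the small-step limit with fixed data, and they bound long-run averages. They give no explicit step size and do not address early stopping. The label noise may vanish but must satisfy (2). Nothing is claimed about noiseless full-batch SAM, which aligns by itself.

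For Eigen-SAM we cover any refresh period at full batch, and a refresh at every step for mini-batches. Reusing an eigenvector across different mini-batches breaks the symmetry in Lemma A.1 and is not covered.

Theorem 4.1 applies to general smooth least-squares models, but the global results use diagonal networks. The two distributions were constructed to separate the methods, and Theorem 6.2(b) needs exponentially many features in $n$. They show that Eigen-SAM can be far better than SAM, not that it is better on every problem.
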